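# 2D-3D correspondence-free registration of random scenes in near-linear time – Complexity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report shows that the registration problem of [1] can be solved on random scenes far faster than by nested Branch-and-Bound (BnB). The model points are independent, with unknown distributions of bounded average projected density. The image contains noisy detections of these points and random clutter of unknown band-limited density. Suppose there are $n$ model points, order $n$ inliers, order $n$ clutter points of bounded bandwidth, and noise polynomially smaller than the point spacing. We give an algorithm which, with probability tending to one, recovers the pose to the noise level and minimises the trimmed objective to any fixed relative accuracy. It uses $\tilde O(n)$ real operations for identically distributed points and $\tilde O(n^{3/2})$ in general, but returns no certificate. When the clutter is uniform and exceeds the inliers by a large constant factor, nested BnB needs $\Omega(n^3/\log^3 n)$ bound evaluations. The analysis also covers vanishing inlier fractions. It establishes in turn the separation of blurred views, recovery of the pose, optimality of its cost, and lower bounds.

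---

## 1. Setting and overview

A pose $\theta=(\mathsf R,\mathbf C)$ lies in $\Omega=SO(3)\times\Omega_C$, where $\Omega_C$ is a fixed cube. We use the distance $d(\theta,\theta')=\|\mathsf R-\mathsf R'\|+|\mathbf C-\mathbf C'|$, with the operator norm. The model points $Y_1,\dots,Y_M$ have bearings $u_j(\theta)=\mathsf R(Y_j-\mathbf C)/|Y_j-\mathbf C|$, and the image points $X_i$ lie on $S^2$. Brown, Windridge and Guillemaut [1] minimise

$$f(\theta)=\sum_{i=1}^{K}{}^{*}\min_j\angle(X_i,u_j(\theta)),\tag{1}$$

where the star retains the $K$ smallest terms. Their report [2] proves that nested BnB terminates within $\epsilon$ of the minimum $f^*$. It leaves open how much work the problem requires, and when its solution is the true pose.

Integrals over $S^2$ use the uniform probability measure, so the cap $\{x:|x-u|\le r\}$ has measure $r^2/4$. Put

$$G_r(x,y)=e^{-|x-y|^2/(2r^2)},\qquad\text{so that}\qquad\int G_r(x,u)\,dx=\tfrac12r^2\big(1-e^{-2/r^2}\big).$$

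The noise density $\varphi(\cdot,u)$ is proportional to $G_\sigma(\cdot,u)$. Fix $B\ge1$ and $\kappa\in(0,1)$. We assume the following throughout.

**(A1) Scene.** The $Y_j$ are independent, and $1/B\le|Y_j-\mathbf C|\le B$ for all $\mathbf C\in\Omega_C$. For every $\theta$, the bearings $u_j(\theta)$ have densities whose average is at most $B$. Each density is at most $\delta^{-2}$, where $(BM)^{-1/2}\le\delta\le1$.

**(A2) Image.** Given the scene, the $X_i$ form a Poisson process of intensity

$$\lambda(x)=Nb(x)+p\sum_j\varphi(x,u_j(\theta^*)).$$

The true pose $\theta^*$ is arbitrary. The clutter density $b\le B$ is an unknown spherical polynomial of degree less than $h$. The expected number of inliers is $k=pM$.

**(A3) Sizes.** We have $\sigma^{-\kappa}\le M\le\sigma^{-2+\kappa}$, $k\le\min(N,M)$ and $N,h\le\sigma^{-1/\kappa}$.

The value $\delta=(BM)^{-1/2}$ is always permitted by the bound on the average density. Identically distributed points, for example in a volume or on the walls of a room, allow $\delta=B^{-1/2}$. Repetitive scenes are also covered: one uniform point in each cell of a cubic lattice gives $\delta$ of order $M^{-1/3}$. The condition $k\le N$ can be arranged by adding uniform clutter.

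Write $\ell=\log(1/\sigma)$, which is of order $\log M$. "With high probability" means with probability tending to one as $\sigma\to0$. Constants, including those in $\lesssim$, depend only on $B$, $\kappa$ and $\Omega_C$ unless stated otherwise. The notation $\tilde O$ hides powers of $\ell$. Real arithmetic, comparisons, rounding and elementary functions have unit cost.

**Results.** Let $\alpha=k/(h\sqrt{NM})$. Once $k$ exceeds a constant multiple of $h\sigma\sqrt{NM\ell}+\ell^2$, the pose is recovered to accuracy $O(\sigma)$, with high probability, in

$$\tilde O\big(N+M+\alpha^{-6}+(\alpha\delta)^{-3}\big)\tag{2}$$

operations (Theorem S1). For identically distributed points, bounded $h$ and $N=M=n$, this is $\tilde O(n)$ down to $k=n^{5/6}$.

If $k$ also exceeds a constant multiple of $NM\sigma^2$, and $K$ is a fixed fraction of $k$, the same time suffices to minimise (1) to any fixed relative accuracy (Theorem S2). With sufficiently heavy uniform clutter, nested BnB then needs $\Omega((NM/(k\ell))^3)$ bounds (Theorem S3). For uniform clutter and $NM\sigma^2\ge\ell^3$, the inlier requirement of Theorem S1 is optimal up to a constant (Theorem S4).

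The saving comes from searching at a resolution much coarser than the point spacing. Individual matches carry no information there, but the image still inherits the random fluctuations in the density of the model. The difficulty is that the unknown mean densities can be much larger than these fluctuations.

**Earlier work.** RANSAC [3] needs order $(NM/k)^3$ samples to draw three correct pairs. Olson's pose clustering [4] takes $O(MN^3)$ time when a fixed fraction of the model is visible. Other BnB methods optimise an inlier count [5] or an $L_2$ distance between mixtures [6]. For rigid registration, Dym and Kovalsky [7] obtain logarithmic dependence on $1/\epsilon$ for a fixed non-degenerate instance. Chance matches in clutter were analysed in [8].

Our score is a filtered form of kernel correlation [9] and of the distance in [6]. Fourier search over rotations was used in [10]. The closest work is the coarse-to-fine moment matching of [11], which proves identifiability and error bounds for minimisers of its loss. To our knowledge, no earlier method for this problem has a near-linear bound on the time to find the pose.

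We do not treat lines, occlusion or adversarial clutter, and we have not optimised the logarithmic factors.

## 2. Proof of view separation

This section concerns the scene alone. We first show that changing the pose moves most bearings, and then bound the overlap of two views. Finally, we show that two views remain far apart after heavy blurring.

**Lemma S1 (distinct poses move most bearings):** *For $\theta\ne\theta'$, $d=d(\theta,\theta')$ and $t>0$,*

$$\frac1M\sum_j\Pr\big(|u_j(\theta)-u_j(\theta')|\le td\big)\lesssim t^{1/4}.$$

**Proof:** We may assume $t\le1/4$. Let $Y$ be a uniformly chosen model point, and let $v,v'$ be its directions from $\mathbf C,\mathbf C'$. Then $v$ has density at most $B$. Write $\mathsf Q=\mathsf R'^{-1}\mathsf R$ and $\mathbf C-\mathbf C'=se$, with $s\ge0$ and $|e|=1$. Let $\mathsf F$ be the half-turn about $e$. The event to be bounded is $|\mathsf Qv-v'|\le td$.

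Suppose $\|\mathsf Q-\mathsf I\|\le\sqrt t\,d$. Then $s\ge d/2$, and the event implies

$$s|v\times e|/B\le|v\times v'|\le|v-v'|\le2\sqrt t\,d.$$

Suppose instead $\|\mathsf Q-\mathsf F\|\le\sqrt t\,d$. The components of $\mathsf Fv$ and $v'$ orthogonal to $e$ point in opposite directions, so the event implies $|v\times e|\le|\mathsf Fv-v'|\le2\sqrt t\,d$. In both cases $|v\times e|\lesssim\sqrt t$, which has probability $O(t)$.

Otherwise, consider the quadratic form $\psi(v)=\det(\mathsf Qv,v,e)$. Since $v'$ lies in the span of $v$ and $e$, the event implies $|\psi(v)|\le td$. Choose coordinates in which $\mathsf Q$ rotates by $\omega\in(0,\pi]$ about the third axis and $e=(\sin\chi,0,\cos\chi)$. Then

$$\psi(v)=\sin\omega\sin\chi\,v_1v_3-\sin\omega\cos\chi\,(v_1^2+v_2^2)-(1-\cos\omega)\sin\chi\,v_2v_3.$$

Hence $\|\psi\|\gtrsim\sin\omega+(1-\cos\omega)|\sin\chi|$. For $\omega\le\pi/2$ this is $\gtrsim\|\mathsf Q-\mathsf I\|$. For $\omega>\pi/2$ it is $\gtrsim2\cos(\omega/2)+2|\sin\chi|\ge\|\mathsf Q-\mathsf F\|$. The event therefore implies $|\psi(v)|\lesssim\sqrt t\,\|\psi\|$.

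Any line parallel to a dominant eigenvector of $\psi$ meets this sublevel set in length $O(t^{1/4})$. Its volume in the unit ball, and by homogeneity its measure on $S^2$, is thus $O(t^{1/4})$. □

Define the overlap of two views by

$$I_r(\theta,\theta')=\sum_{j,j'}G_r(u_j(\theta),u_{j'}(\theta')).$$

**Lemma S2 (occupancy and overlap):** *There is an event $\mathcal E$ of high probability on which*

$$\sum_jG_r(x,u_j(\theta))\lesssim Mr^2+\ell\qquad\text{for all }\theta\in\Omega,\ x\in S^2,\ r\in[\sigma,1].\tag{3}$$

*For fixed $\theta,\theta'$ and $r\in[\sigma,1]$, the following holds on $\mathcal E$ outside an event of probability $3e^{-\ell^2}$:*

$$I_r(\theta,\theta')/M\lesssim\min\{1,(r/d(\theta,\theta'))^{1/4}\}+Mr^2+\ell^2/\sqrt M.\tag{4}$$

**Proof:** The sum in (3) has independent terms in $[0,1]$ and mean at most $BMr^2/2$. By the Chernoff bound, it exceeds $BMr^2+s$ with probability at most $e^{-s}$. It is $O(\sigma^{-3})$-Lipschitz in $(\theta,x,r)$. A union bound over a $\sigma^4$-net, with $s$ a large multiple of $\ell$, gives (3).

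For (4), consider first the terms $j=j'$. Integrating the bound of Lemma S1 shows that their sum has mean $\lesssim M\min\{1,(r/d)^{1/4}\}$. By Hoeffding's inequality, it exceeds its mean by $\ell\sqrt M$ with probability at most $e^{-\ell^2}$.

For the terms $j'<j$, let $U$ be the bound in (3) and set

$$\xi_j=\min\Big\{U,\sum_{j'<j}G_r(u_j(\theta),u_{j'}(\theta'))\Big\}.$$

The truncation is inactive on $\mathcal E$. Summing first over $j$ and using (A1) gives $\sum_j\mathbb E[\xi_j\mid Y_1,\dots,Y_{j-1}]\le BM^2r^2/2$. By the Azuma–Hoeffding inequality, outside an event of probability $e^{-\ell^2}$,

$$\sum_j\xi_j\le BM^2r^2/2+U\ell\sqrt M\lesssim M^2r^2+\ell^2\sqrt M.$$

The terms $j'>j$ are treated symmetrically. □

We now represent blurred views in $L^2(\mathbb R^3)$. Let

$$\Phi_\rho(u)(z)=(\pi\rho^2/2)^{-3/4}e^{-|z-u|^2/\rho^2},\qquad\text{so that}\qquad\langle\Phi_\rho(x),\Phi_\rho(y)\rangle=G_\rho(x,y).$$

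We omit the subscript when it is $\rho$. For any finite measure $\nu$ on $S^2$, the Schur test applied to $G_\rho$ gives

$$\int\langle g,\Phi(x)\rangle^2\,d\nu(x)\le\|g\|^2\sup_x\int G_\rho(x,y)\,d\nu(y).\tag{5}$$

By the Funk–Hecke formula, $G_\rho$ acts on spherical harmonics of degree $m$ as a scalar $\gamma_m\in(0,\rho^2/2]$. Let $\Pi$ be the projection orthogonal to the $h^2$-dimensional space $\{\int\Phi(x)P(x)\,dx:\deg P<h\}$. This projection removes the mean clutter. With $P_m$ the Legendre polynomials, the filtered kernel is

$$H(x,y)=\langle\Pi\Phi(x),\Phi(y)\rangle=G_\rho(x,y)-\sum_{m<h}(2m+1)\gamma_mP_m(x\cdot y).\tag{6}$$

In particular, $|H-G_\rho|\le h^2\rho^2/2$. The blurred view is $V_\theta=\Pi\sum_j\Phi(u_j(\theta))$.

Set $w=\min\{1,\delta^2/\rho^2\}$. Call $\rho$ *admissible* if

$$\rho\ge A\sigma,\qquad\alpha^2w\ge A\ell\rho^2,\qquad kw\ge A\ell^2.\tag{7}$$

The large constant $A$ will be fixed in Lemma S4. No other constant in Lemmas S3 and S4 depends on it.

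**Lemma S3 (separation of blurred views):** *There are constants $A_0,c>0$ such that, for admissible $\rho$, fixed $t\in[1/4,4]$ and fixed $\theta$ with $d(\theta,\theta^*)\ge A_0\rho$,*

$$\Pr\big(\|tV_\theta-V_{\theta^*}\|^2<cMw\big)\lesssim e^{-c\sqrt A\,\ell}.$$

**Proof:** Let $Z_j=t\Phi(u_j(\theta))-\Phi(u_j(\theta^*))$. We first bound the total variance $T=\sum_j\mathbb E\|Z_j-\mathbb EZ_j\|^2$ from below.

Write $x=u_j(\theta)$ and $y=u_j(\theta^*)$, and use primes for an independent copy of $Y_j$. Consider the event

$$|x-y|\ge6\rho,\qquad|x'-y'|\ge6\rho,\qquad|y-y'|\ge\delta.$$

The last condition fails with probability at most $1/4$. For large $A_0$, Lemma S1 therefore shows that the event has probability at least $1/2$ on average over $j$.

With $r_1=|x-x'|/\rho$ and $r_2=|y-y'|/\rho$, we have

$$\|Z_j-Z_j'\|^2=2t^2(1-e^{-r_1^2/2})+2(1-e^{-r_2^2/2})-2t\Delta,$$

where $\Delta=G_\rho(x,y)+G_\rho(x',y')-G_\rho(x,y')-G_\rho(x',y)$. On the event there are two cases.

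- If $\max(r_1,r_2)\ge1$, the bound $\Delta\le2e^{-18}$ shows that the expression is at least $1/25$.
- Otherwise, $\Delta$ is a mixed second difference of a Gaussian over arguments of length at least $4\rho$. Bounding the Hessian gives $|\Delta|\le15e^{-8}r_1r_2$. The expression is then at least $\frac34(t^2r_1^2+r_2^2)-\frac1{50}tr_1r_2\ge r_2^2/2\ge w/2$.

Since $\mathbb E\|Z_j-Z_j'\|^2$ is twice the variance of $Z_j$, we obtain $T\ge Mw/100\ge A\ell^2/100$.

The variance in any single direction is much smaller. By (5), (A1), (7) and $\alpha\le1/h$,

$$v:=\sup_{\|g\|=1}\sum_j\mathbb E\langle g,Z_j\rangle^2\lesssim M\rho^2\lesssim\frac{T}{A\ell h^2}.$$

We can therefore discard the unknown mean at little cost. Let $\Pi'$ be the projection orthogonal to both $\ker\Pi$ and $\sum_j\mathbb EZ_j$, and put

$$W=\Big\|\Pi'\sum_j(Z_j-\mathbb EZ_j)\Big\|\le\|tV_\theta-V_{\theta^*}\|.$$

At most $h^2+1$ directions were removed, so $T\ge\mathbb EW^2\ge T-(h^2+1)v\ge T/2$.

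Talagrand's inequality [12, Corollary 7.8] applies to the norm $W$ of a sum of independent, centred, uniformly bounded vectors with total directional variance at most $v$. It states that

$$\Pr(|W-\mathbb EW|\ge s)\lesssim\exp\Big(-\frac{cs^2}{v+\mathbb EW+s}\Big).$$

Integrating gives $\operatorname{Var}W\lesssim v+\sqrt T+1=o(T)$, so $\mathbb EW\ge\sqrt T/2$. Taking $s=\sqrt T/4$ gives $W^2\ge T/16$, with a failure exponent $\gtrsim\min(T/v,\sqrt T)\gtrsim\sqrt A\,\ell$. □

## 3. Proof of recovery

We now show that a score built from blurred views localises the true pose at every admissible scale. We then show that this score can be maximised at polylogarithmic cost per pose cell. Annealing the scale gives the algorithm.

Let $J$ be an interval with $p\in J\subset[p/4,4p]$. For $q\in J$, define

$$S_\rho(\theta,q)=q\sum_{i,j}H(X_i,u_j(\theta))-\frac{q^2}2\sum_{j,j'}H(u_j(\theta),u_{j'}(\theta)).\tag{8}$$

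Optimising over $q$ means that the score does not require the exact detection rate. We use Bernstein's inequality in the following form. Given the scene, for bounded $g$,

$$\Pr\Big(\Big|\sum_ig(X_i)-\int g\lambda\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2\int g^2\lambda+2s\sup|g|}\Big).\tag{9}$$

In particular, there are at most $4N$ image points with high probability. The algorithm may abort otherwise.

Theorems S1–S3 use the image only through (9). They therefore also hold if each model point is detected at most once, independently with probability $p$, because the moment generating function is then dominated by the Poisson one.

**Lemma S4 (localisation by the score):** *Let $A$ be sufficiently large, and fix $O(\ell)$ admissible scales. With high probability, at each of these scales,*

$$d(\theta,\theta^*)\ge A_0\rho,\ q\in J\implies S_\rho(\theta,q)\le S_\rho(\theta^*,p)-2\sigma^2.$$

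**Proof:** Put $g=(q/p)V_\theta-V_{\theta^*}$, $D=\|g\|^2$ and $g(x)=\langle g,\Phi(x)\rangle$. Define the bias due to noise by

$$\beta=\sum_j\Big(\int\Phi(x)\varphi(x,u_j(\theta^*))\,dx-\Phi(u_j(\theta^*))\Big).$$

Since $\Pi\int\Phi b=0$, expanding (8) gives

$$\frac{S_\rho(\theta,q)-S_\rho(\theta^*,p)}p=\Big(\sum_ig(X_i)-\int g\lambda\Big)+p\langle\beta,g\rangle-\frac{pD}2.\tag{10}$$

The score has Lipschitz constant $\sigma^{-O(1)}$. It is therefore enough to prove a gap of $3\sigma^2$ on a net of the pairs $(\theta,q)$ in the statement. This net has size $\sigma^{-O(1)}$, with an exponent independent of $A$. For large $A$, Lemma S3 gives $D\gtrsim Mw$ throughout the net with high probability. We fix a scene with this property which also satisfies (3), and (4) for $I_{2\rho}(\theta^*,\theta^*)$, at all the chosen scales.

*Bias.* Let $X$ have density $\varphi(\cdot,u)$ and put $e=X-u$. Then $|e|^2/(2\sigma^2)$ is a standard exponential variable conditioned to be at most $2/\sigma^2$. For $\rho\ge2\sigma$, this and rotational symmetry give

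$$|\mathbb Ee|=\tfrac12\mathbb E|e|^2\le\sigma^2,\qquad\mathbb E\Big[(\sigma^2+|e|^2)\exp\frac{|e|^2}{2\rho^2}\Big]\lesssim\sigma^2.\tag{11}$$

The derivatives of $\Phi(u)(z)$ in $u$ of order $a=1,2$ are $\lesssim\rho^{-a-3/2}\exp(-|z-u|^2/(2\rho^2))$. Also, $|z-u-se|^2\ge|z-u|^2/2-|e|^2$ for $s\in[0,1]$. Taylor's formula and (11) thus give, pointwise in $z$,

$$|\mathbb E\Phi_\rho(X)-\Phi_\rho(u)|\lesssim(\sigma/\rho)^2\Phi_{2\rho}(u).$$

Hence $\|\beta\|\lesssim(\sigma/\rho)^2I_{2\rho}(\theta^*,\theta^*)^{1/2}$, and (4) yields

$$\frac{\|\beta\|}{\sqrt{Mw}}\lesssim\Big(\frac\sigma\rho+\sigma\sqrt M\Big)\max\Big\{\frac\sigma\rho,\frac\sigma\delta\Big\}\le\big(A^{-1}+o(1)\big)^2.$$

For large $A$ we have $\|\beta\|\le\sqrt D/8$.

*Fluctuation.* The same quadratic inequality and (11) give $\mathbb EG_\rho(x,X)\lesssim G_{2\rho}(x,u)$. Combining (3), (5), (6) and $pM\le N$, we obtain

$$\int g^2\lambda\lesssim D(N\rho^2+p\ell),\qquad\sup|g|\lesssim Mh^2\rho^2+\ell.$$

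Apply (9) with $s=pD/8$. Its exponent is at least a constant times

$$\min\Big\{\frac{k^2w}{NM\rho^2},\ \frac{pw}{h^2\rho^2},\ \frac{kw}\ell\Big\}\ge A\ell,$$

where we used (7) and $h^2\alpha^2=k^2/(NM)\le p$. For large $A$, a union bound covers all the nets.

The right side of (10) is then at most $-pD/4$. The gap is at least $p^2D/4\gtrsim pkw\ge A\ell^2\sigma^2$, because $p\ge1/M\ge\sigma^2$. □

**Lemma S5 (nested maximisation of the score):** *For admissible $\rho$, a point within $\sigma^2$ of the maximum value of $S_\rho$ can be found*

*(a) over $\Omega\times J$, in $\tilde O(N+M+\rho^{-6})$ operations;*

*(b) over a set containing the product of $J$ with any given pose ball of radius $O(\rho)$, in $\tilde O(N+M+h^3)$ operations.*

**Proof:** Call an error *negligible* if it can be made smaller than any prescribed power of $\sigma$ by changing constants. We use three published facts.

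1. Suppose a function is holomorphic and bounded by $\sigma^{-O(1)}$ within distance $r$ of a real box with sides at most $r$, in fixed dimension. Its tensor Chebyshev interpolant of degree $O(\ell)$ has negligible error. The absolute values of the Lagrange basis functions sum to $\tilde O(1)$. This follows from [13, Theorems 8.2 and 15.2], one variable at a time.
2. A linear combination of Wigner functions of degree at most $L$ on $SO(3)$ is a trigonometric polynomial of degree at most $L$ in each Euler angle. Its trigonometric coefficients can be computed in $O(L^3\log^2L)$ operations [14].
3. In a fixed number of variables, feasibility of a fixed number of polynomial inequalities can be decided in a number of operations polynomial in their degree [15].

By Fact 1, a point in a sum can be replaced by the Chebyshev nodes of its box, weighted by the Lagrange basis. We call this *compression*; the device is used in [16].

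Compression computes the harmonic coefficients, up to degree $L$, of $s$ weighted points on $S^2$ in $\tilde O(s+L^3)$ operations, with negligible error. Indeed, the harmonics are trigonometric polynomials of degree at most $L$ in each spherical coordinate. Fact 1 with $r=1/L$ moves the points to a tensor grid of size $\tilde O(L)\times\tilde O(L)$. Summing first over azimuth and then over polar angle costs $\tilde O(L^3)$.

Next, $\Phi$ extends holomorphically to complex arguments, with $\|\Phi(x)\|=\exp(|\operatorname{Im}x|^2/\rho^2)$. The bilinear extension of $\langle\Pi\Phi(x),\Phi(y)\rangle$ is thus bounded when the imaginary parts are $O(\rho)$. By (A1), the bearing is holomorphic in the Euler angles, $\mathbf C$ and $Y$, with bounded derivatives in a fixed complex neighbourhood. Fact 1 therefore applies to the terms of (8), in all these variables, with $r=\rho$.

Consider a pose box with sides at most $\rho$. The values of the two sums in (8) at its $\tilde O(1)$ nodes give a polynomial in $(\theta,q)$, of degree $O(\ell)$, which approximates $S_\rho$ with negligible error. Fact 3, with bisection on the value and then on the coordinates, maximises it to negligible error in $\tilde O(1)$ operations. It remains to compute the node values.

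(a) Partition the Euler angle cube $[0,2\pi]^3$ and $\Omega_C$ into $O(\rho^{-3})$ congruent boxes each. Compress the scene once, to $\tilde O(\rho^{-3})$ weighted points, at cost $\tilde O(M+\rho^{-3})$.

The function $z\mapsto\exp((\cos z-1)/\rho^2)$ is bounded on $|\operatorname{Im}z|\le\rho$. Truncating its Fourier series approximates $G_\rho$ by a polynomial in $x\cdot y$ of degree less than $m$, with error $O(\rho^{-1}e^{-\rho m})$. Hence $\gamma_m\lesssim\rho^{-1}e^{-\rho m}$, and the Legendre series of $H$ can be truncated at $L=O(\ell/\rho)$ with negligible error. The coefficients $\gamma_m=\frac12\int_{-1}^1e^{(s-1)/\rho^2}P_m(s)\,ds$ are obtained by integration by parts. Compute the harmonic coefficients of the image once.

The outer loop visits the $\tilde O(\rho^{-3})$ camera centre nodes. At each, it projects the compressed scene and computes its harmonic coefficients in $\tilde O(\rho^{-3})$ operations. These give the second sum in (8), which does not depend on rotation. By the addition theorem, they also give the $O(L^3)$ Wigner coefficients of the first sum.

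The inner step treats all rotations together. The rotation nodes form $\tilde O(1)$ translates of a uniform grid. Fact 2 and one fast Fourier transform per translate give all their values in $\tilde O(\rho^{-3})$ operations. The total cost is as claimed.

(b) Use exponential coordinates about the central rotation, in which the same holomorphic bounds hold. Then $O(1)$ boxes suffice, so there are $\tilde O(1)$ nodes. At each node, split $H$ as in (6). The low-degree part costs $\tilde O(N+M+h^3)$ by the harmonic computation above.

The Gaussian part is a fast Gauss transform [17]. Compress both point sets within occupied cubes of side $\rho$, and omit pairs of cubes more than $\ell\rho$ apart. The error is negligible and each cube has $\tilde O(1)$ remaining partners, so the cost is $\tilde O(N+M)$. □

**Theorem S1 (fast recovery of the pose):** *Assume (A1)–(A3). There is a constant $A_1$ such that, if*

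$$k\ge A_1\big(h\sigma\sqrt{NM\ell}+\ell^2\big),\tag{12}$$

*a deterministic algorithm returns $\hat\theta$ with $d(\hat\theta,\theta^*)\le A_1\sigma$, with high probability, in the time (2). It is given the two point sets and the numerical parameters of the model, but neither $b$ nor the distributions of the $Y_j$.*

**Proof:** Define the initial scale by

$$\rho_0^2=\min\Big\{\frac{\alpha^2}{A\ell},\ \frac{\alpha\delta}{\sqrt{A\ell}},\ \frac{k\delta^2}{A\ell^2}\Big\}.$$

Condition (12) gives $\alpha\ge A_1\sigma\sqrt\ell$ and $k\ge A_1\ell^2$, while (A1) and (A3) give $\delta/\sigma\to\infty$. For large $A_1$, it follows that $\rho_0\ge A\sigma$ and that every $\rho\in[A\sigma,\rho_0]$ is admissible.

The algorithm uses the $O(\ell)$ scales $\rho_m=2^{-m}\rho_0\ge A\sigma$. It obtains $\theta_0$ from Lemma S5(a). For $m\ge1$, it obtains $\theta_m$ from Lemma S5(b), using the ball of radius $2A_0\rho_m$ about $\theta_{m-1}$.

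On the event of Lemma S4, any search whose domain contains $(\theta^*,p)$ returns a pose within $A_0\rho_m$ of $\theta^*$. The next domain then contains $(\theta^*,p)$ as well. By induction, the last pose is within $2AA_0\sigma$ of $\theta^*$.

Finally, $k\delta^2=\alpha\delta\cdot h\delta\sqrt{NM}\ge\alpha\delta\sqrt{N/B}\ge\alpha\delta$ for small $\sigma$. Thus $\rho_0^{-6}=\tilde O(\alpha^{-6}+(\alpha\delta)^{-3})$. Since $h\le1/\alpha$, the local searches also fit within (2). □

## 4. Proof of optimality

We now return to the objective (1). Fix $\eta\in(0,1)$ and set $K=\lceil\eta k\rceil$. From here on, constants may depend on $\eta$. When inliers outnumber chance coincidences, every global minimiser lies close to the pose already found, so a local search completes the optimisation.

**Theorem S2 (global optimisation of the trimmed objective):** *Assume (A1)–(A3), (12) and $k\ge A_2NM\sigma^2$, where $A_2$ is a sufficiently large constant. With high probability, $f^*$ is of order $k\sigma$ and every global minimiser lies within $O(\sigma)$ of $\theta^*$. For any $\zeta\in(0,1)$, a pose of cost at most $(1+\zeta)f^*$ is found, with high probability, in the time (2) plus $\tilde O((N+M)\zeta^{-6})$.*

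**Proof:** Let $\Gamma(\theta,t)$ count the image points within chordal distance $t\sigma$ of some $u_j(\theta)$. Choose $s\ge1$ with $1-e^{-s^2/2}>\eta$. The conditional mean of $\Gamma(\theta^*,s)$ is at least $k(1-e^{-s^2/2})$. By (9), $\Gamma(\theta^*,s)\ge K$ with high probability. An angle lies between its chord and $\pi/2$ times its chord, so

$$f(\theta^*)\le\tfrac\pi2s\sigma K.\tag{13}$$

For $t\le5s$ and $|x-u'|\le t\sigma$, we have $\varphi(x,u)\lesssim\sigma^{-2}G_{2\sigma}(u,u')$. Summing over caps gives

$$\mathbb E[\Gamma(\theta,t)\mid Y]\lesssim t^2\big(NM\sigma^2+pI_{2\sigma}(\theta^*,\theta)\big).\tag{14}$$

Take a $\sigma^2$-net of $\Omega$. With high probability, (4) bounds the overlap in (14) at all its points. For a small constant $t_0$, the mean of $\Gamma(\theta,2t_0)$ is then at most $K/4$ throughout the net. For large constants $A_2$ and $A_3$, the mean of $\Gamma(\theta,5s)$ is at most $K/4$ at net points with $d(\theta,\theta^*)\ge A_3\sigma$.

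By (9) and $K\gtrsim\ell^2$, all these counts are below $K/2$ with high probability. Passing from a net point to a neighbouring pose moves each bearing by $O(\sigma^2)$. Consequently,

$$f(\theta)\ge t_0\sigma K/2\quad\text{for all }\theta,\qquad f(\theta)\ge2s\sigma K\quad\text{if }d(\theta,\theta^*)\ge2A_3\sigma.$$

Together with (13), this proves the first assertion.

By Theorem S1, all minimisers now lie in a ball of radius $O(\sigma)$ about $\hat\theta$. The function $f$ is $O(K)$-Lipschitz. A net of this ball, with spacing a small multiple of $\zeta\sigma$, therefore contains a pose of cost at most $(1+\zeta)f^*$. The net has $O(\zeta^{-6})$ points. Each evaluation of $f$ takes $\tilde O(N+M)$ operations using a spherical Voronoi diagram. □

## 5. Proof of the lower bounds

We finish with two comparisons, both for uniform clutter ($b=1$, $h=1$). The first concerns the work of BnB, and the second the number of inliers needed by any method.

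A *first-order certificate* is a cover of $\Omega$ by cells $\omega$, each with a pose $\theta_\omega$ and slacks $z_{\omega,j}\ge c_0\operatorname{diam}(\omega)$, where $c_0>0$ is fixed. Its value is

$$\min_\omega\ \sum_{i=1}^K{}^{*}\min_j\max\{0,\angle(X_i,u_j(\theta_\omega))-z_{\omega,j}\}.$$

The nested algorithms of [1, 2] end with such a certificate. Its cells are products of an outer rotation cube $\omega_R$ with the final cubes of its inner search. The slack is $\sqrt3$ times the half side-length of $\omega_R$, plus a bound on the movement of the bearing across the inner cube. By (A1), that movement is at least a constant times the side of the inner cube. At termination the certified value is at least $f^*-\epsilon$, whichever annealing schedule is used.

**Theorem S3 (cost of first-order certificates):** *Under the assumptions of Theorem S2, suppose that the clutter is uniform and $k\le c_1N$, for a sufficiently small constant $c_1$. With high probability, every first-order certificate of positive value has $\Omega((NM/(k\ell))^3)$ cells, with a constant depending also on $c_0$. In particular, the nested algorithms evaluate this many bounds whenever $\epsilon<f^*$.*

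**Proof:** Put $r^2=A_4k\ell/(NM)$ for a large constant $A_4$. Then $r\in[\sigma,1]$ for small $\sigma$. By (3), no point of $S^2$ lies in more than $O(Mr^2+\ell)$ of the caps of radius $r$ about the $u_j(\theta)$. Their union therefore has measure

$$\gtrsim\frac{Mr^2}{Mr^2+\ell}\gtrsim\min\{1,A_4k/N\}.$$

For large $A_4$ and small $c_1$, its expected number of image points is at least $2k$. Apply (9) on a $\sigma^2$-net. With high probability, every pose then has at least $K$ angular residuals no greater than $\pi r$.

A cell of diameter at least $\pi r/c_0$ thus has bound zero. Since $\Omega$ is six-dimensional, a cover by smaller cells has $\Omega(r^{-6})$ members. □

For identically distributed points, the search term in (2) is $\tilde O((NM/k^2)^3)$. This is smaller than the bound of Theorem S3 by a factor of $k^3$, up to logarithms. BnB does provide a certificate valid for every input, whereas Theorem S2 relies on the random model.

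**Theorem S4 (necessity of the inlier condition):** *Assume (A1)–(A3), with uniform clutter. Suppose $k\le c_2\sigma\sqrt{NM\ell}$ for a sufficiently small constant $c_2$. Let $\theta^*$ be uniform on any fixed subset of $\Omega$ of positive volume. The total variation distance between the law of the data and its law with no inliers tends to zero. Hence no method can distinguish two such subsets asymptotically better than by guessing.*

**Proof:** We use the second moment method. Let $\mathbb E_0$ denote expectation with no inliers, and put $s_\theta=(p/N)\sum_j\varphi(\cdot,u_j(\theta))$. The likelihood ratio of the pose $\theta$ is $\Lambda_\theta=e^{-k}\prod_i(1+s_\theta(X_i))$. We have

$$G_\sigma(x,u)G_\sigma(x,u')\le G_{\sqrt2\sigma}(x,u)\,G_{2\sigma}(u,u'),\qquad\varphi\le3\sigma^{-2}G_\sigma.$$

The exponential formula for Poisson processes therefore gives

$$\mathbb E_0[\Lambda_\theta\Lambda_{\theta'}\mid Y]=\exp\Big(N\int s_\theta s_{\theta'}\Big)\le\exp\big(9c_2^2\,\ell\,I_{2\sigma}(\theta,\theta')/M\big).\tag{15}$$

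Apply (4) on a net of size $\sigma^{-O(1)}$. This gives an event $\mathcal E'\subset\mathcal E$ of high probability on which $I_{2\sigma}(\theta,\theta)\lesssim M$ for all $\theta$. By Cauchy–Schwarz, the same bound holds for all pairs. For small $c_2$, (15) is thus at most $\sigma^{-1}$ on $\mathcal E'$.

Draw $\theta,\theta'$ independently from the prior. The event $d(\theta,\theta')\le\sqrt\sigma$ has probability $O(\sigma^3)$. For any other pair, (4) and (A3) give $I_{2\sigma}(\theta,\theta')/M=o(1/\ell)$ on $\mathcal E'$, outside an event of probability $3e^{-\ell^2}$. Writing $\bar\Lambda$ for the prior average of $\Lambda_\theta$, we obtain

$$\mathbb E_0[\bar\Lambda^2\mathbf 1_{\mathcal E'}]\le1+o(1),\qquad\mathbb E_0[\bar\Lambda\mathbf 1_{\mathcal E'}]=\Pr(\mathcal E')\to1.$$

Since $\mathbb E_0\bar\Lambda=1$, it follows that $\mathbb E_0|\bar\Lambda-1|\to0$. □

## References

[1] M. Brown, D. Windridge, J.-Y. Guillemaut, A family of globally optimal branch-and-bound algorithms for 2D-3D correspondence-free registration, Pattern Recognition 93 (2019) 36–54.

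[2] M. Brown, D. Windridge, J.-Y. Guillemaut, A family of globally optimal branch-and-bound algorithms for 2D-3D correspondence-free registration – Convergence analysis, report accompanying [1].

[3] M. A. Fischler, R. C. Bolles, Random sample consensus, Communications of the ACM 24 (6) (1981) 381–395.

[4] C. F. Olson, Efficient pose clustering using a randomized algorithm, International Journal of Computer Vision 23 (2) (1997) 131–147.

[5] D. Campbell, L. Petersson, L. Kneip, H. Li, Globally-optimal inlier set maximisation for simultaneous camera pose and feature correspondence, in: ICCV, 2017. arXiv:1709.09384.

[6] D. Campbell, L. Petersson, L. Kneip, H. Li, S. Gould, The alignment of the spheres: globally-optimal spherical mixture alignment for camera pose estimation, in: CVPR, 2019. arXiv:1812.01232.

[7] N. Dym, S. Z. Kovalsky, Linearly converging quasi branch and bound algorithms for global rigid registration, in: ICCV, 2019. arXiv:1904.02204.

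[8] W. E. L. Grimson, D. P. Huttenlocher, On the verification of hypothesized matches in model-based recognition, IEEE Transactions on Pattern Analysis and Machine Intelligence 13 (12) (1991) 1201–1213.

[9] Y. Tsin, T. Kanade, A correlation-based approach to robust point set registration, in: ECCV, 2004.

[10] A. Makadia, K. Daniilidis, Rotation recovery from spherical images without correspondences, IEEE Transactions on Pattern Analysis and Machine Intelligence 28 (7) (2006) 1170–1175.

[11] S. S. Bhattacharjee, D. Campbell, R. Shome, Correspondence-free camera pose estimation by matching moments, arXiv:2611.20797 (2026).

[12] M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001.

[13] L. N. Trefethen, Approximation Theory and Approximation Practice, SIAM, 2013.

[14] D. Potts, J. Prestin, A. Vollrath, A fast algorithm for nonequispaced Fourier transforms on the rotation group, Numerical Algorithms 52 (2009) 355–384.

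[15] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, Journal of Symbolic Computation 13 (3) (1992) 255–299.

[16] W. Fong, E. Darve, The black-box fast multipole method, Journal of Computational Physics 228 (23) (2009) 8712–8725.

[17] L. Greengard, J. Strain, The fast Gauss transform, SIAM Journal on Scientific and Statistical Computing 12 (1) (1991) 79–94.
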